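# Quadratic Convergence of IRLS for Simultaneously Structured Data: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kümmerle and Maly stated a local quadratic convergence theorem for an iteratively reweighted least squares (IRLS) method that recovers row-sparse, low-rank matrices. We show that the theorem is false as printed, for two independent reasons: the rank in its restricted isometry assumption is too small, and one of its two smoothing parameters can become too small. After doubling that rank and adjusting the smoothing update, we prove all of its conclusions, with a smaller rate constant and on a larger neighborhood. The proof takes about a page and uses only the singular value decomposition. Its core is a one-step error bound that holds at any distance from the ground truth and also applies to the original algorithm.

## 1. Introduction

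Many inverse problems ask for a matrix $X_\star\in\mathbb R^{n_1\times n_2}$ given only $m\ll n_1n_2$ linear observations

$$y=\mathcal A(X_\star)\in\mathbb R^m .$$

If $X_\star$ has rank $r$ and $s$ non-zero rows, it has about $r(s+n_2)$ degrees of freedom. Combining convex regularizers for the two structures does not in general achieve recovery from so few observations [OJF+15].

Kümmerle and Maly [KM23] therefore combined two non-convex logarithmic surrogates and minimized them by IRLS. Their main result, [KM23, Theorem 2.5], asserts that the iterates converge quadratically once they are close to $X_\star$. Its proof compares several tangent spaces by means of singular subspace perturbation bounds. It also relies on a Schatten norm estimate, [KM23, Lemma B.8], whose proof is omitted there.

### 1.1. Contribution

The printed statement cannot be proved, because it is false. We prove a corrected statement and show that neither correction can be left out.

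(i) Proposition 2.4 bounds the error after one weighted least squares step, starting from an arbitrary matrix. No perturbation theory for singular subspaces is needed, and the identity $X_\star=X_\star X_\star^\dagger X_\star$ replaces the Schatten norm estimate.

(ii) Theorem 2.5 derives every conclusion of [KM23, Theorem 2.5], with better constants, under the restricted isometry property of order $(2r,s)$. It does so for two adjusted smoothing updates, one of which is monotone. For the original update, it gives the claimed inequality whenever both, rather than one, of the equalities assumed in [KM23] hold.

(iii) Proposition 2.7 shows that order $(r,s)$ is insufficient for any update. Proposition 2.8 shows that the original algorithm can start arbitrarily close to $X_\star$ and leave permanently, even under order $(2r,2s)$.

### 1.2. Related Work

**Sparse and low-rank recovery.** Other methods for this problem include sparse power factorization [LWB18] and Riemannian thresholding [EKPU23], whose known local rates are linear. The closest work is [KM23], from which we take the algorithm and the form of the theorem. We know of no other proof or earlier correction of that theorem.

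**Iteratively reweighted least squares.** Our proof keeps the standard outline: test the optimality condition against the new error, bound the weight from below on $\ker\mathcal A$, and bound the weighted ground truth from above. This outline goes back to [DDFG10] and was developed for matrices in [KS18, KMV21, KM23]. What is new is how the two bounds are obtained. The Pythagoras step in Lemma A.1 is that of [KM23, Lemma B.3], applied to a line instead of a tangent space. The induction for Theorem 2.5(b) follows the pattern of [KMV21, KM23].

Aravkin, Burke and He [ABH19] earlier found failures of IRLS for $\ell_1$-minimization and repaired them by basing the smoothing update on a norm of the tail. Our update (U2) also uses a tail norm, but the failure it repairs comes from the interaction of two parameters. Recent convergence rates for the convex nuclear norm problem are given in [KMS26].

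### 1.3. Notation

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $X^\dagger$ for the pseudoinverse. Let $n=\min\{n_1,n_2\}$. The $i$-th largest singular value of $X$ is $\sigma_i(X)$, and its $i$-th largest row $\ell_2$-norm is $\rho_i(X)$. Both are zero if $i$ is out of range.

The projection $P_S$ sets the rows outside $S$ to zero, and $\mathsf H_s$ keeps the $s$ largest rows, with ties broken by index. The set $\mathcal M_{r,s}$ consists of the matrices with rank at most $r$ and at most $s$ non-zero rows.

## 2. IRLS for Row-Sparse and Low-Rank Matrices

Throughout, $X_\star$ has rank exactly $r$ and exactly $s$ non-zero rows, and $y=\mathcal A(X_\star)$. Put $\sigma_\star=\sigma_r(X_\star)$ and $\rho_\star=\rho_s(X_\star)$. Every matrix $X$ satisfies

$$\sigma_{r+1}(X)\le\|X-X_\star\|,\qquad \rho_{s+1}(X)\le\|X-X_\star\|. \tag{2.1}$$

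The first inequality is the Eckart–Young theorem. The second holds because one of the $s+1$ largest rows of $X$ lies outside the row support of $X_\star$.

### 2.1. Weights and Smoothing Updates

For $\tau\ge0$, let $\varphi_\tau(t)=1$ if $0\le t\le\tau$, and $\varphi_\tau(t)=\tau/t$ if $t>\tau$. This function is non-increasing and satisfies

$$0\le\varphi_\tau(t)\le1,\qquad t\,\varphi_\tau(t)\le\tau. \tag{2.2}$$

**Definition 2.1.** For a matrix $X$ and $\varepsilon,\delta\ge0$, set

$$L=\varphi_\varepsilon\big((XX^*)^{1/2}\big),\qquad R=\varphi_\varepsilon\big((X^*X)^{1/2}\big),\qquad D=\operatorname{diag}\big(\varphi_\delta(\|X_{i,:}\|_2)\big)_{i=1}^{n_1}.$$

The *weight operator* is $W_{X,\varepsilon,\delta}(Z)=LZR+D^2Z$.

For $\varepsilon,\delta>0$, this is the operator of [KM23, Definition 2.1]. IRLS starts from $W_0=\mathrm{Id}$ and $\varepsilon_0=\delta_0=\infty$. For $k\ge1$, it computes

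$$X^{(k)}=\operatorname*{arg\,min}_{\mathcal A(Z)=y}\ \langle Z,W_{k-1}(Z)\rangle,$$

updates the smoothing parameters $\varepsilon_k,\delta_k$, and sets $W_k=W_{X^{(k)},\varepsilon_k,\delta_k}$. The update of [KM23] is

$$\varepsilon_k=\min\{\varepsilon_{k-1},\sigma_{r+1}(X^{(k)})\},\qquad \delta_k=\min\{\delta_{k-1},\rho_{s+1}(X^{(k)})\}. \tag{U0}$$

(The displayed update in [KM23] misprints the singular value index as $s+1$. Its text and proofs use $r+1$.)

We also consider two variants. The first drops the running minima:

$$\varepsilon_k=\sigma_{r+1}(X^{(k)}),\qquad \delta_k=\rho_{s+1}(X^{(k)}). \tag{U1}$$

It agrees with (U0) as long as both right-hand sides are non-increasing in $k$. The second keeps a running minimum but couples the parameters:

$$\varepsilon_k=\delta_k=\min\{\varepsilon_{k-1},\tau(X^{(k)})\},\qquad \tau(X)=\max\{\sigma_{r+1}(X),\|X-\mathsf H_s(X)\|\}. \tag{U2}$$

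### 2.2. Local Quadratic Convergence

**Definition 2.2.** The operator $\mathcal A$ has the *$(r,s)$-RIP* with constant $\gamma\in(0,1)$ if

$$(1-\gamma)\|Z\|_F^2\le\|\mathcal A(Z)\|_2^2\le(1+\gamma)\|Z\|_F^2\qquad\text{for all }Z\in\mathcal M_{r,s}.$$

Let $e_k=\|X^{(k)}-X_\star\|$ and $c=\sqrt{1+\|\mathcal A\|_{2\to2}^2/(1-\gamma)}$. The radius and rate constant of [KM23] are

$$\bar e=\frac{1}{48\sqrt n\,c^3}\min\Big\{\frac{\sigma_\star}{r},\frac{\rho_\star}{s}\Big\},\qquad \mu=4.179\,c^2\Big(\frac{5r}{\sigma_\star}+\frac{2s}{\rho_\star}\Big).$$

**Claim 2.3** ([KM23, Theorem 2.5]). *Let $\mathcal A$ have the $(r,s)$-RIP with constant $\gamma$, and use (U0). Suppose that $e_k\le\bar e$ and that at least one of the equalities*

$$\varepsilon_k=\sigma_{r+1}(X^{(k)}),\qquad \delta_k=\rho_{s+1}(X^{(k)}) \tag{2.3}$$

*holds. Then $X^{(j)}\to X_\star$ as $j\to\infty$, and*

$$e_{k+1}\le\min\{\mu e_k^2,\ 0.9\,e_k\}. \tag{2.4}$$

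The printed statement also assumes $\sigma_r(X^{(k)})>\varepsilon_k$ and $\rho_s(X^{(k)})>\delta_k$. These conditions are automatic, since (2.1) gives $\varepsilon_k,\delta_k\le e_k<\frac12\min\{\sigma_\star,\rho_\star\}$.

Our rate constant is

$$\mu_0=4c^2\Big(\frac{\sqrt r}{\sigma_\star}+\frac{\sqrt s}{\rho_\star}\Big),\qquad\text{which satisfies}\qquad 2\mu_0\le\mu,\quad \mu_0\bar e\le\frac1{6\sqrt n\,c}. \tag{2.5}$$

**Proposition 2.4 (One step).** *Let $\mathcal A$ have the $(2r,s)$-RIP with constant $\gamma\in(0,1)$. Let $X$ be any matrix and $e=\|X-X_\star\|$. Suppose that $\varepsilon,\delta\in[0,e]$ and $\lambda\ge1$ satisfy*

$$\sigma_{r+1}(X)\le\lambda\varepsilon,\qquad \rho_{s+1}(X)\le\lambda\delta. \tag{2.6}$$

*Then $\langle Z,W_{X,\varepsilon,\delta}(Z)\rangle$ has a unique minimizer $X^+$ subject to $\mathcal A(Z)=y$, and*

$$\|X^+-X_\star\|_F\le\lambda^2\mu_0\,e^2 .$$

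**Theorem 2.5 (Local quadratic convergence).** *Let $\mathcal A$ have the $(2r,s)$-RIP with constant $\gamma\in(0,1)$, and let $k\ge1$.*

*(a) Use (U1). If $\mu_0e_k\le0.9$, then $X^{(j)}\to X_\star$ and*

$$e_{j+1}\le\min\{\mu_0e_j^2,\ 0.9\,e_j\}\qquad\text{for all }j\ge k .$$

*(b) Use (U2). If $\varepsilon_k=\tau(X^{(k)})$ and $\mu_0e_k\le1/(\sqrt{2n}\,c)$, the same conclusions hold.*

*(c) Use (U0), with positive smoothing parameters. Then*

$$e_{k+1}\le\lambda_k^2\mu_0e_k^2,\qquad\text{where}\quad\lambda_k=\max\Big\{\frac{\sigma_{r+1}(X^{(k)})}{\varepsilon_k},\frac{\rho_{s+1}(X^{(k)})}{\delta_k}\Big\}.$$

*In particular, (2.4) holds if $\mu_0e_k\le0.45$ and $\lambda_k\le\sqrt2$. If moreover $\lambda_j\le\sqrt2$ for all $j\ge k$, then $X^{(j)}\to X_\star$.*

By (2.5), the assumption $e_k\le\bar e$ of Claim 2.3 implies each of the three closeness conditions. The radius in (a) is at least $5\sqrt n\,c$ times larger than $\bar e$. In (c), $\lambda_k=1$ exactly when both equalities in (2.3) hold.

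Normalized Gaussian operators have the $(r,s)$-RIP with high probability once $m\gtrsim r(s+n_2)\log(\mathrm e\,n_1/s)$ [LWB18]. Replacing $r$ by $2r$ therefore leaves the order of the sample complexity unchanged.

**Remark 2.6.** The proof of the majorize-minimize result [KM23, Theorem 2.6] uses the update only through the monotonicity of $\varepsilon_k$ and $\delta_k$. We include (U2) because it keeps that property.

### 2.3. Why Both Corrections Are Needed

**Proposition 2.7.** *There are an operator $\mathcal A$ on $\mathbb R^{5\times2}$ with the $(1,2)$-RIP and two distinct ground truths $X_\pm\in\mathcal M_{1,2}$ with the same observations, such that the hypotheses of Claim 2.3 hold at $k=1$ for both. No matrix $X^{(2)}$ satisfies (2.4) for both.*

The iterates depend only on $\mathcal A$ and $y$, so no choice of update can rescue Claim 2.3. The corresponding gap is in [KM23, Lemma B.3]. It applies the $(r,s)$-RIP to tangent vectors, whose rank can be $2r$.

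**Proposition 2.8.** *Let $r=3$ and $s=8$. There are $X_\star\in\mathbb R^{33\times8}$ and $\gamma\in(0,1)$ with the following property. For every $t>0$, some $\mathcal A$ with $\|\mathcal A\|_{2\to2}=1$ has the $(2r,2s)$-RIP with constant $\gamma$, and under (U0):*

1. *all smoothing parameters are positive, and $e_2\le e_1\le t$;*
2. *the hypotheses of Claim 2.3 hold at $k=1$, with both equalities in (2.3), and at $k=2$;*
3. *$e_k\ge0.9$ for all $k\ge3$.*

Thus both conclusions of Claim 2.3 fail under a stronger RIP, and shrinking the radius does not help. The corresponding gap is in the proof of [KM23, Lemma B.6]. There, lower bounds for the two parts of the weight are added, although each holds only on its own subspace. This produces a minimum where $\lambda_k$ has a maximum.

## 3. Conclusion, Limitations and Future Work

**Conclusion.** One IRLS step squares the error if neither smoothing parameter is much smaller than the tail it measures and neither exceeds the error. Updates (U1) and (U2) maintain this condition near $X_\star$, whereas (U0) need not.

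**Limitations and future work.** Our convergence statement for (U0) needs an assumption on the later iterates. Proposition 2.8 shows that this assumption cannot simply be dropped. However, its operators are specially constructed, and their RIP constant is not small. We do not know whether (U0) converges locally with high probability for Gaussian operators, as the experiments in [KM23] suggest. We have not tested (U1) or (U2) numerically.

## Appendix A. Proofs of the Convergence Results

### A.1. Proof of Proposition 2.4

We need one lemma on the kernel of $\mathcal A$ and one on the weighted ground truth.

**Lemma A.1.** *Let $\mathcal A$ have the $(2r,s)$-RIP with constant $\gamma$. If $\Xi\in\ker\mathcal A$, $\operatorname{rank}(\Xi-G)\le2r$ and $|S|\le s$, then*

$$\|\Xi\|_F^2\le c^2\big(\|G\|_F^2+\|P_{S^c}\Xi\|_F^2\big).$$

*Proof.* The matrix $Z=P_S(\Xi-G)$ lies in $\mathcal M_{2r,s}$. So does the orthogonal projection $Z'$ of $\Xi$ onto $\mathbb RZ$. Since $\mathcal A(\Xi)=0$,

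$$(1-\gamma)\|Z'\|_F^2\le\|\mathcal A(Z'-\Xi)\|_2^2\le\|\mathcal A\|_{2\to2}^2\|\Xi-Z'\|_F^2 .$$

Hence

$$\|\Xi\|_F^2=\|Z'\|_F^2+\|\Xi-Z'\|_F^2\le c^2\|\Xi-Z'\|_F^2\le c^2\|\Xi-Z\|_F^2 .$$

Finally, $\Xi-Z=P_SG+P_{S^c}\Xi$, and these two summands are orthogonal. ∎

**Lemma A.2.** *Let $e=\|X-X_\star\|$ and $\varepsilon,\delta\in[0,e]$. Then*

$$\|W_{X,\varepsilon,\delta}(X_\star)\|_F\le4e^2\Big(\frac{\sqrt r}{\sigma_\star}+\frac{\sqrt s}{\rho_\star}\Big).$$

*Proof.* By (2.2), $\|L\|\le1$ and $\|LX\|\le\varepsilon$. Thus $\|LX_\star\|\le\varepsilon+e\le2e$, and likewise $\|X_\star R\|\le2e$. Since $X_\star=X_\star X_\star^\dagger X_\star$,

$$\|LX_\star R\|_F=\|(LX_\star)\,X_\star^\dagger\,(X_\star R)\|_F\le4e^2\|X_\star^\dagger\|_F\le\frac{4e^2\sqrt r}{\sigma_\star}.$$

Now let $x_i$ be one of the $s$ non-zero rows of $X_\star$. Again by (2.2),

$$D_{ii}\|x_i\|_2\le D_{ii}\|X_{i,:}\|_2+e\le2e .$$

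Squaring and dividing by $\|x_i\|_2\ge\rho_\star$ gives $D_{ii}^2\|x_i\|_2\le4e^2/\rho_\star$. Therefore $\|D^2X_\star\|_F\le4e^2\sqrt s/\rho_\star$. ∎

*Proof of Proposition 2.4.* Write $W=W_{X,\varepsilon,\delta}$. Let $(u_i)_{i\le n_1}$ and $(v_j)_{j\le n_2}$ be the orthonormal bases from a full singular value decomposition of $X$. Let $S$ index the $s$ largest rows of $X$. For $\Xi\in\ker\mathcal A$, put

$$G=\sum_{i>r,\ j>r}(u_i^*\Xi v_j)\,u_iv_j^* .$$

In these bases, $\Xi-G$ is supported on the union of the first $r$ rows and the first $r$ columns. Its rank is therefore at most $2r$.

By (2.6), $\varphi_\varepsilon(\sigma_i(X))\ge1/\lambda$ for $i>r$, and $D_{ii}\ge1/\lambda$ for $i\notin S$. Dropping non-negative terms and applying Lemma A.1, we obtain

$$\begin{aligned}\langle\Xi,W(\Xi)\rangle&=\sum_{i,j}\varphi_\varepsilon(\sigma_i(X))\,\varphi_\varepsilon(\sigma_j(X))\,(u_i^*\Xi v_j)^2+\sum_iD_{ii}^2\|\Xi_{i,:}\|_2^2\\&\ge\frac{\|G\|_F^2+\|P_{S^c}\Xi\|_F^2}{\lambda^2}\ \ge\ \frac{\|\Xi\|_F^2}{\lambda^2c^2}.\end{aligned}$$

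So the self-adjoint operator $W$ is positive definite on $\ker\mathcal A$. The minimizer $X^+$ therefore exists, is unique, and satisfies $W(X^+)\perp\ker\mathcal A$. For $\Xi=X^+-X_\star\in\ker\mathcal A$, this yields

$$\frac{\|\Xi\|_F^2}{\lambda^2c^2}\le\langle\Xi,W(\Xi)\rangle=-\langle\Xi,W(X_\star)\rangle\le\|\Xi\|_F\,\|W(X_\star)\|_F .$$

Lemma A.2 now gives $\|\Xi\|_F\le\lambda^2\mu_0e^2$. ∎

### A.2. Proof of Theorem 2.5

(a) By (2.1), Proposition 2.4 applies to every iterate with $\lambda=1$. If $\mu_0e_j\le0.9$, then $e_{j+1}\le\mu_0e_j^2\le0.9\,e_j$. The result follows by induction.

(b) Let $S$ be the row support of $X_\star$. If $\mu_0\|X-X_\star\|\le1$, then $\|X-X_\star\|\le\rho_\star/4$, so $S$ indexes the $s$ largest rows of $X$. Hence $X-\mathsf H_s(X)=P_{S^c}(X-X_\star)$. Together with (2.1), this gives

$$\max\{\sigma_{r+1}(X),\rho_{s+1}(X)\}\le\tau(X)\le\|X-X_\star\|. \tag{A.1}$$

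Proposition 2.4 thus applies to $X^{(k)}$ with $\lambda=1$, and

$$e_{k+1}\le\mu_0e_k^2\le\frac{e_k}{\sqrt{2n}\,c}\le0.9\,e_k. \tag{A.2}$$

Let $Y$ be the rank-$r$ truncated singular value decomposition of $X^{(k)}$. Apply Lemma A.1 with $\Xi=X^{(k)}-X_\star$ and $G=X^{(k)}-Y$. Both $G$ and $P_{S^c}\Xi$ have spectral norm at most $\tau(X^{(k)})=\varepsilon_k$, so $e_k\le\sqrt{2n}\,c\,\varepsilon_k$.

By (A.1) and (A.2), it follows that $\tau(X^{(k+1)})\le e_{k+1}\le\varepsilon_k$. Hence $\varepsilon_{k+1}=\tau(X^{(k+1)})$. Both hypotheses now hold at $k+1$, and the result follows by induction.

(c) By (U0) and (2.1), $\varepsilon_k,\delta_k\le e_k$ and $\lambda_k\ge1$. Proposition 2.4 with $\lambda=\lambda_k$ gives the first inequality. If $\lambda_k^2\le2$ and $\mu_0e_k\le0.45$, then $e_{k+1}\le2\mu_0e_k^2$, which implies (2.4) by (2.5). The last assertion follows by induction. ∎

## Appendix B. Counterexamples

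In both examples we prescribe the feasible set $\{Z:\mathcal A(Z)=y\}$ as an affine plane $\{X(p,q):p,q\in\mathbb R\}$. We take $\mathcal A$ to have orthonormal rows, with kernel equal to the direction space $\mathcal K$ of that plane. Then $\|\mathcal A\|_{2\to2}=1$, and $\|\mathcal A(Z)\|_2$ is the Frobenius distance from $Z$ to $\mathcal K$.

The space $\mathcal K$ will depend continuously on parameters in a compact set. Suppose that $\mathcal K\cap\mathcal M_{r',s'}=\{0\}$ for all parameter values. The matrices in $\mathcal M_{r',s'}$ of unit Frobenius norm form a compact set, so their distance to $\mathcal K$ has a uniform positive lower bound. Hence the $(r',s')$-RIP holds with a constant $\gamma<1$ independent of the parameters, and $c$ is independent of them too.

### B.1. Proof of Proposition 2.7

Let

$$u=\tfrac1{\sqrt2}(1,1,0,0,0)^*,\qquad v=\tfrac1{\sqrt2}(1,-1,0,0,0)^*,\qquad w=\tfrac1{\sqrt3}(0,0,1,1,1)^* .$$

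For $\beta\in[0,\frac12]$, define the two columns of $X(p,q)$ by

$$X(p,q)=\big[\,(1-\beta q)u+pv+qw,\ \ pu+\beta^2v\,\big].$$

The elements of $\mathcal K$ are $p[v,u]+q[w-\beta u,0]$. Such a matrix has at least three non-zero rows if $q\ne0$, and rank two if $q=0\ne p$. So the $(1,2)$-RIP holds uniformly in $\beta$.

For $\beta>0$, the feasible matrices $X_\pm=X(\pm\beta,0)=(u\pm\beta v)(1,\pm\beta)$ have rank one and two non-zero rows. They satisfy $\|X_+-X_-\|=2\beta$. As $\beta\to0$, both tend to $[u,0]$, so their constants $\bar e$ and $\mu$ have finite positive limits.

The first iterate is the minimum norm solution $X^{(1)}=X(0,\beta/(1+\beta^2))$. It has rank two and no zero row, so $\varepsilon_1,\delta_1>0$. Both equalities in (2.3) hold because $\varepsilon_0=\delta_0=\infty$. Moreover, $\|X^{(1)}-X_\pm\|=O(\beta)$, so the hypotheses of Claim 2.3 hold for both ground truths when $\beta$ is small.

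If (2.4) held for both, the triangle inequality would give $2\beta=O(\beta^2)$. This is false for small $\beta$. ∎

### B.2. Proof of Proposition 2.8

We make the first iterate almost exactly of rank $r$. The running minimum then keeps $\varepsilon_k$ so small that the third iterate is determined almost entirely by the sparsity weight.

**The instance.** Let $J\in\mathbb R^{6\times6}$ have all entries $1/6$, and let $w\in\mathbb R^{25}$ have all entries $1/5$. Thus $J$ is a rank-one orthogonal projection and $\|w\|_2=1$. For $\alpha,\beta\in[0,\frac12]$ and $\eta=(1-\alpha)/30$, define the block diagonal matrix

$$X(p,q)=(1-p)\ \oplus\ \big((30+\eta p)J+p(I-J)\big)\ \oplus\ \begin{pmatrix}1-\beta q\\ qw\end{pmatrix}\in\mathbb R^{33\times8}.$$

The ground truth $X_\star=X(0,0)$ has rank $3$, eight non-zero rows, and $\sigma_\star=\rho_\star=1$.

The difference $X(p,q)-X_\star$ has rank at least $7$ if $p\ne0$, and at least $25$ non-zero rows if $q\ne0$. So the $(6,16)$-RIP holds uniformly, and $\bar e$ and $\mu_0$ do not depend on $\alpha,\beta$. Also,

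$$\|X(p,q)-X_\star\|=\max\big\{|p|,\ |q|\sqrt{1+\beta^2}\big\}. \tag{B.1}$$

From now on, $\alpha,\beta>0$.

**The iteration.** Call $(p,q)$ *admissible* if $0<p<1$ and $0<q<1/\beta$. Let $W$ be the weight operator at an admissible point, with $\varepsilon,\delta>0$. The matrices $L,R,D$ are block diagonal. For $Z=X(p',q')$ and $z=(1-\beta q',q')^*$, we therefore have

$$\langle Z,W(Z)\rangle=a_0(1-p')^2+a_1(30+\eta p')^2+5a_2\,p'^2+z^*Bz,$$

where

$$\begin{aligned}a_0&=\varphi_\varepsilon(1-p)^2+\varphi_\delta(1-p)^2,\\ a_1&=\varphi_\varepsilon(30+\eta p)^2+\varphi_\delta(h)^2,\\ a_2&=\varphi_\varepsilon(p)^2+\varphi_\delta(h)^2,\\ B&=\theta\Big(I-(1-\theta)\frac{xx^*}{\|x\|_2^2}\Big)+\operatorname{diag}\big(\varphi_\delta(1-\beta q)^2,\ \varphi_\delta(q/5)^2\big).\end{aligned}$$

Here $x=(1-\beta q,q)^*$ and $\theta=\varphi_\varepsilon(\|x\|_2)$. The number $h$ is the common row norm of the middle block, so $h^2=((30+\eta p)^2+5p^2)/6\ge150$.

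Since $\varphi_\varepsilon$ and $\varphi_\delta$ are positive and non-increasing, $0<a_1\le\min\{a_0,a_2\}$. Minimizing over $p'$ gives

$$p^+=\frac{a_0-(1-\alpha)a_1}{a_0+\eta^2a_1+5a_2}\in(0,1),\qquad 1-p^+\le\frac{2a_1+5a_2}{a_0}\le\frac{7a_2}{a_0}. \tag{B.2}$$

Minimizing over $q'$ means minimizing $z^*Bz$ subject to $b^*z=1$, where $b=(1,\beta)^*$. Hence

$$(1-\beta q^+,q^+)^*=\frac{B^{-1}b}{b^*B^{-1}b}. \tag{B.3}$$

The $2\times2$ matrix $B$ is positive definite with $B_{12}\le0$, so both entries in (B.3) are positive. Thus $(p^+,q^+)$ is admissible.

Write $X^{(k)}=X(p_k,q_k)$. The same formulas with $a_0=a_1=a_2=1$ and $B=I$ give the first iterate:

$$p_1=\frac{\alpha}{6+\eta^2},\qquad q_1=\frac{\beta}{1+\beta^2},\qquad \varepsilon_1=p_1\le0.1,\qquad \delta_1=\frac{q_1}5\le0.1 .$$

All iterates are therefore admissible. In particular, they have rank $8$ and no zero row, so $0<\varepsilon_k,\delta_k\le0.1$ for all $k\ge1$.

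**The first two iterates are close.** Fix $0<\beta\le\min\{t,\bar e\}$ and let $\alpha\le\beta$. By (B.1), $e_1\le\beta$. Both equalities in (2.3) hold at $k=1$. Theorem 2.5(c) and (2.5) then give

$$q_2\le e_2\le e_1/6<q_1 .$$

Consequently $\rho_9(X^{(2)})=q_2/5<\delta_1$, so $\delta_2=\rho_9(X^{(2)})$. This proves assertions 1 and 2.

**The third iterate is far.** Keep $\beta$ fixed and let $\alpha\to0$. Then $\delta_1$ is constant and $\varepsilon_1=p_1\to0$. The coefficients at $X^{(1)}$ satisfy

$$a_0\to\delta_1^2,\qquad a_1\to\frac{\delta_1^2}{150},\qquad a_2\to1+\frac{\delta_1^2}{150},\qquad B\to\operatorname{diag}\big(\varphi_{\delta_1}(1-\beta q_1)^2,\,1\big).$$

By (B.2) and (B.3), $p_2$ and $\delta_2=q_2/5$ have positive limits, whereas $\varepsilon_2\le\varepsilon_1\to0$.

At $X^{(2)}$, we have $a_0\ge\delta_2^2$ and $a_2\le\varepsilon_2^2/p_2^2+\delta_2^2/150$. So (B.2) gives

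$$1-p_3\le\frac7{150}+\frac{7\varepsilon_2^2}{p_2^2\delta_2^2}\le0.1$$

for all sufficiently small $\alpha>0$. Fix such an $\alpha$.

**The iterates stay far.** Suppose that $p_k\ge0.9$. Since $\varepsilon_k,\delta_k\le0.1$, the coefficients at $X^{(k)}$ satisfy

$$a_0\ge100(\varepsilon_k^2+\delta_k^2),\qquad a_2\le\frac{\varepsilon_k^2+\delta_k^2}{0.81}.$$

By (B.2), $1-p_{k+1}\le7/81<0.1$. Induction and (B.1) yield $e_k\ge p_k\ge0.9$ for all $k\ge3$, which is assertion 3. ∎
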